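# Negative Effective Weights and the Error Neighborhood of Stochastic Gradient Tracking over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how close the stochastic gradient tracking method SAB–TV gets to the minimizer of a strongly convex sum of local costs when it runs with a constant step-size over a time-varying directed graph. The costs may be nonsmooth, and the step-size may be of order $1/L$. For convex local costs, the answer depends on whether some gradients act on the iterates with a negative total weight. Negative weights can enlarge the mean-square error by a factor of the condition number. They can also make the method stall on nonsmooth problems, however small the step-size. Our upper and lower bounds match, up to network constants, on every periodic network when the gradient jumps do not exceed the noise level. A local moving average with a fixed parameter removes both effects on every network.

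**Index Terms**—Stochastic optimization, gradient tracking, nonsmooth optimization, time-varying directed graphs, lower bounds

## I. Introduction

Sensors, phones and vehicles that learn a common model work with sampled gradients and with one-way links that change over time. A constant step-size lets them forget their initialization quickly, but it leaves a residual error. Choosing the step-size requires knowing how large that error is.

On time-varying directed graphs, gradient-push [2] and Push-DIGing [3] correct for imbalance by a push-sum normalization. The $AB$/Push-Pull method [4], [5] avoids this normalization by pairing a row-stochastic matrix with a column-stochastic one. It converges linearly on time-varying graphs as well [6], [7]. Its stochastic version on a fixed graph was analyzed in [8] and has linear speedup [9], [10]. For doubly stochastic weights, sharper bounds on stochastic gradient tracking appear in [11], [12].

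Our starting point is the theorem of Nguyen, Nguyen and Nedić [1] on SAB–TV, the stochastic method for time-varying graphs. They assume $L$-smooth local costs, a $\mu$-strongly convex average and noise variance $\sigma^2$. For step-sizes $\alpha=O(\mu/L^2)$, they prove linear convergence to a neighborhood of the solution. Their bound on the limiting optimality gap is at least $m_3b_3/m_1$ in their notation. This is of order $\sigma^2/\mu^2$ and does not vanish with $\alpha$.

The closest later work is by Wang, He, Alghunaim and Yuan [13], who treat smooth nonconvex costs on periodic networks. They introduce the total weight with which each gradient acts on the iterates, which we call its *effective weight*. They show that the sums and Euclidean norms of these weights determine the leading stochastic term. We show that the *signs* of the weights govern a second term, which can be the dominant one.

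**Contribution.** We allow the gradients to have jumps of size $\delta$, so that $\delta=0$ is the smooth case. Let $\vartheta\ge0$ be the magnitude of the most negative effective weight. On every periodic network, for convex local costs, $\delta\le\sigma$ and all $\alpha\le c/L$, we prove that the worst-case limiting mean-square error has the order

$$
\frac{\alpha\sigma^2}{\mu}+\vartheta^2\,\frac{(\delta+\alpha L\sigma)^2}{\mu^2}.
$$

The implied constants do not depend on $\alpha,\mu,L,\sigma,\delta$ or the dimension. More specifically:

- Theorem 1 gives an upper bound with a linear rate for all jointly connected graph sequences and all $\delta$. It also covers nonconvex local costs, with $\vartheta$ replaced by $1$, and hence the whole setting of [1].
- Theorem 2 shows that tracking a moving average of the gradients removes the second term on every network, for convex local costs. This modification was proposed in [14] for fixed graphs and smooth costs, with a parameter that shrinks with the horizon. Here the parameter depends only on the network.
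- Theorem 3 gives the lower bounds. In particular, the second-order term $\alpha^2\sigma^2L/\mu$ known for doubly stochastic weights [12] does not extend to SAB–TV. Its correct replacement is $\alpha^2\sigma^2L^2/\mu^2$.
- Section IV shows that $\vartheta>0$ already for equal-neighbor weights on five agents. It also gives a noiseless nonsmooth problem on which SAB–TV fails for every small step-size.

The auxiliary sequence in Proposition 1 (without averaging) and the signal–noise splitting in Proposition 2 are adapted from [13]. We also use exponentially weighted norms in the spirit of [3] and a perturbed Lyapunov function in the spirit of [16]. We do not optimize the network constants, which may be exponential in the number of agents.

**Notations.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, $[u]_j$ for the $j$-th entry of $u$, and $\mathbf 1$ for the all-ones vector. A bold letter $\mathbf x$ is an array with rows $x^1,\dots,x^n\in\mathbb R^p$. We set $|\mathbf x|=\max_i\|x^i\|$ and identify $w^\top\mathbf x$ with $\sum_j[w]_jx^j$. For a matrix sequence, $A_{k:t}=A_{k-1}\cdots A_t$ and $A_{k:k}=I$.

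## II. Stochastic $AB$/Push-Pull Method

### A. Problem Formulation

Agent $i\in[n]$ holds a cost $f_i:\mathbb R^p\to\mathbb R$, and the common task is

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}
$$

**Assumption 1.** Either all $f_i$ are convex or all are continuously differentiable. With $\partial f_i$ denoting the subdifferential or the gradient,

$$
\|s-s'\|\le L\|x-x'\|+\delta\qquad\text{for all }s\in\partial f_i(x),\ s'\in\partial f_i(x').
$$

**Assumption 2.** The function $f$ is $\mu$-strongly convex, with $\mu>0$.

Let $x^*$ be the minimizer and $\kappa=L/\mu\ge1$. Conditions like Assumption 1 are familiar from composite optimization [15]. It covers, for example, a smooth convex loss plus a hinge or $\ell_1$ term.

In both cases of Assumption 1, $\partial f=\frac1n\sum_i\partial f_i$. Integration along a segment shows that $F=f_i$ and $F=f$ satisfy

$$
|F(x')-F(x)-\langle s,x'-x\rangle|\le\tfrac L2\|x'-x\|^2+\delta\|x'-x\|,\qquad s\in\partial F(x).\tag{2}
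$$

If $F\ge0$ satisfies (2), then minimizing along the direction $-s$ gives $(\|s\|-\delta)_+^2\le2LF(x)$. Hence

$$
\|s\|^2\le4LF(x)+2\delta^2.\tag{3}
$$

At time $k$ the agents communicate over a directed graph $\mathbb G_k$. The graphs, the weights and the initial points are deterministic.

**Assumption 3.** Each $\mathbb G_k$ contains all self-loops, and the union of any $Q$ consecutive graphs is strongly connected.

Agent $i$ queries its oracle at its current point $x_k^i$ and receives $g_k^i$. Let $\mathcal F_k$ be the history before the queries of time $k$.

**Assumption 4.** We have $g_k^i=s_k^i+e_k^i$, where $s_k^i=\mathbb E[g_k^i|\mathcal F_k]\in\partial f_i(x_k^i)$ and $\mathbb E[\|e_k^i\|^2|\mathcal F_k]\le\sigma^2$. The errors $e_k^1,\dots,e_k^n$ are independent given $\mathcal F_k$.

### B. The SAB–TV Algorithm

**Assumption 5.** The matrix $A_k$ is row-stochastic and $B_k$ is column-stochastic. Their $(i,j)$ entries are at least $a>0$ and $b>0$, respectively, if $(j,i)$ is an edge of $\mathbb G_k$, and are zero otherwise.

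For $\alpha>0$ and $\beta\in(0,1]$, consider

$$
\begin{aligned}
\mathbf m_k&=(1-\beta)\mathbf m_{k-1}+\beta\mathbf g_k,&&\mathbf m_{-1}=0,\\
\mathbf x_{k+1}&=A_k\mathbf x_k-\alpha\mathbf y_k,\\
\mathbf y_{k+1}&=B_k\mathbf y_k+\mathbf m_{k+1}-\mathbf m_k,&&\mathbf y_0=\mathbf m_0.
\end{aligned}\tag{4}
$$

For $\beta=1$ this is exactly SAB–TV [1]. For $\beta<1$ we call it *filtered* SAB–TV. Both versions use the same amount of communication.

## III. Convergence Analysis of SAB–TV

Fix an integer $T\ge1$, taken to be the period if the matrices are periodic. The constants $c,C>0$ and $\lambda\in(0,1)$ depend only on $n,a,b,Q,T,\beta$, and may change from line to line. We always assume $\alpha\le c/L$ with $c\le1$ sufficiently small.

In any $Q$ steps, the set of nodes reached from a given node grows unless it is already $[n]$. Thus every product of $nQ$ consecutive matrices $A_k$, or $B_k$, has all entries at least $a^{nQ}$, or $b^{nQ}$. The usual contraction argument for positive stochastic matrices then gives

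$$
\|A_{k:t}-\mathbf 1\phi_t^\top\|+\|B_{k:t}-\pi_k\mathbf 1^\top\|\le C\lambda^{k-t},\qquad k\ge t.\tag{5}
$$

Here $\{\phi_k\}$ is the unique sequence of stochastic vectors with $\phi_{k+1}^\top A_k=\phi_k^\top$, and $\pi_{k+1}=B_k\pi_k$ with any stochastic $\pi_0$. The entries of $\phi_k$ are at least $a^{nQ}$. Therefore $\eta_k=\phi_{k+1}^\top\pi_k$ satisfies $\eta_k\le1$ and $\eta:=\inf_k\eta_k\ge a^{nQ}$.

Define $u_k$ and the *effective weights* $w_k$ by

$$
u_k^\top=\sum_{t\ge k}\phi_{t+1}^\top(B_{t:k}-\pi_t\mathbf 1^\top),\qquad w_k^\top=\phi_{k+1}^\top+u_{k+1}^\top(B_k-I).
$$

Both sequences are bounded by $C$. Splitting off the first term of the series gives

$$
u_k^\top=\phi_{k+1}^\top-\eta_k\mathbf 1^\top+u_{k+1}^\top B_k,\qquad w_k=\eta_k\mathbf 1+u_k-u_{k+1}.\tag{6}
$$

The $w_k$ do not depend on $\pi_0$. For periodic matrices they are periodic and coincide with the phase weights of [13]. We use three quantities derived from them:

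$$
\Gamma=\sup_k\frac{\sum_{t=k}^{k+T-1}\|w_t\|^2}{n\sum_{t=k}^{k+T-1}\eta_t},\qquad
\vartheta=\sup_{k,j}\,(-[w_k]_j)_+,\qquad
\underline\vartheta=\max_j\inf_k\max_{k\le t<k+T}(-[w_t]_j)_+ .
$$

All three are at most $C$, and $\underline\vartheta=\vartheta$ on a $T$-periodic network. For fixed matrices, taking $\pi_0$ to be the Perron vector gives $w_k=\eta\mathbf 1$. If all $A_k$ are doubly stochastic, then $w_k=\mathbf 1/n$. In these two cases $\vartheta=0$.

In the proofs of the upper bounds we normalize $x^*=0$ and $f(0)=0$. Strong convexity then gives

$$
f(x)\ge\tfrac\mu2\|x\|^2,\qquad\langle G,x\rangle\ge f(x),\qquad\|G\|^2\ge2\mu f(x)\qquad\text{for }G\in\partial f(x).\tag{7}
$$

Choose $s_*^i\in\partial f_i(x^*)$ with $\sum_is_*^i=0$, and set

$$
R_0=\max_i\|x_0^i-x^*\|+\frac{|\mathbf s_*|}{L},\quad \gamma_k=\alpha n\eta_k,\quad\rho=1-\frac{\alpha n\eta\mu}4,\quad\bar\sigma=\sigma+\delta,\quad\omega=\delta+\alpha L\sigma .
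$$

We often use $\alpha L\bar\sigma\le\omega\le\bar\sigma$ and its consequence $\alpha^2\bar\sigma^2\le\alpha\bar\sigma\omega/\mu$. We write $N_k=|\mathbf e_k|$, so that $\mathbb EN_k^2\le n\sigma^2$. By induction, all iterates have finite second moments.

For a sequence $X$, define

$$
(\Lambda X)_k=\sum_{0\le t<k}\lambda^{k-t}X_t,\qquad X_k^\beta=\beta\sum_{r\ge0}(1-\beta)^rX_{k+r}.
$$

Note that $X^\beta=X$ when $\beta=1$. A convolution of two geometric kernels is bounded by a multiple of a geometric kernel with a larger ratio. We use this fact finitely many times, enlarging $\lambda<1$ each time.

**Proposition 1.** *Run (4) with arbitrary inputs $\mathbf g_k$, and let $\mathbf s_*$ be any array with $\mathbf 1^\top\mathbf s_*=0$. There are points $z_k$, each determined by $\mathbf x_0,\mathbf s_*,\mathbf g_0,\dots,\mathbf g_{k-1}$, such that*

$$
z_{k+1}=z_k-\alpha(w_k^\beta)^\top(\mathbf g_k-\mathbf s_*),
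$$

$$
\max_i\|x_k^i-z_k\|\le C\lambda^k(|\mathbf x_0|+\alpha|\mathbf s_*|)+C\alpha(\Lambda|\mathbf g-\mathbf s_*|)_k .
$$

*Proof.* Let $\tilde{\mathbf m}_k=\mathbf m_k-\mathbf s_*$ and $\mathbf q_k=\mathbf y_k-\tilde{\mathbf m}_k$. Then

$$
\mathbf q_0=\mathbf s_*,\qquad\mathbf q_{k+1}=B_k\mathbf q_k+(B_k-I)\tilde{\mathbf m}_k,\qquad\mathbf 1^\top\mathbf q_k=0 .
$$

By (6), the point $\hat z_k=\phi_k^\top\mathbf x_k-\alpha u_k^\top\mathbf q_k$ satisfies $\hat z_{k+1}=\hat z_k-\alpha w_k^\top\tilde{\mathbf m}_k$. Define

$$
z_k=\hat z_k-\alpha(\beta^{-1}-1)(w_k^\beta)^\top\tilde{\mathbf m}_{k-1}.
$$

Since $w_k^\beta=\beta w_k+(1-\beta)w_{k+1}^\beta$, we obtain

$$
z_{k+1}=\hat z_k-\frac\alpha\beta(w_k^\beta)^\top\tilde{\mathbf m}_k=z_k-\alpha(w_k^\beta)^\top(\mathbf g_k-\mathbf s_*).
$$

For the second claim, $\tilde{\mathbf m}_k$ is a geometrically weighted average of $-\mathbf s_*$ and the inputs $\mathbf g_t-\mathbf s_*$, $t\le k$. Moreover,

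$$
\mathbf q_k=(B_{k:0}-\pi_k\mathbf 1^\top)\mathbf s_*+\sum_{t<k}(B_{k:t}-B_{k:t+1})\tilde{\mathbf m}_t,
$$

$$
\mathbf x_k-\mathbf 1\phi_k^\top\mathbf x_k=(A_{k:0}-\mathbf 1\phi_0^\top)\mathbf x_0-\alpha\sum_{t<k}(A_{k:t+1}-\mathbf 1\phi_{t+1}^\top)\mathbf y_t.\tag{8}
$$

All these kernels decay geometrically by (5). Substituting $\mathbf y_t=\mathbf q_t+\tilde{\mathbf m}_t$ proves the claim. ∎

We measure errors in a discounted norm. Fix a horizon $K\ge0$ and put

$$
P_k=\prod_{t=k+1}^K\Big(1-\frac{\gamma_t\mu}4\Big),\qquad[\![X]\!]^2=\alpha\mu\sum_{k=0}^KP_k\,\mathbb E\|X_k\|^2 .
$$

Telescoping gives $\sum_kP_k\gamma_k\le4/\mu$. For small $c$, each factor of $P_k$ is at least $\lambda$. Hence $\lambda^{K-k}\le P_k\le\lambda^{-k}\rho^K$, and delaying a sequence by $r$ steps multiplies its norm by at most $\lambda^{-r/2}$. The triangle and Cauchy–Schwarz inequalities now give

$$
[\![1]\!]\le C,\quad[\![\lambda^k]\!]^2\le C\alpha\mu\rho^K,\quad[\![\Lambda X]\!]\le C[\![X]\!],\quad\mathbb E(\Lambda X)_{K+1}^2\le\frac{C[\![X]\!]^2}{\alpha\mu}.\tag{9}
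$$

For real sequences,

$$
X_{k+1}\le\Big(1-\frac{\gamma_k\mu}4\Big)X_k+Z_k\ \text{ for all }k\quad\Longrightarrow\quad X_{K+1}\le\rho^K|X_0|+\sum_{k=0}^KP_kZ_k.\tag{10}
$$

Finally, the sum of $\|w_k\|^2-\Gamma n\eta_k$ over any interval is at most $C$, and $P_k$ increases to $1$. Summation by parts therefore yields

$$
\sum_{k=0}^KP_k\,\alpha^2\|w_k\|^2\sigma^2\le\frac{4\Gamma\alpha\sigma^2}\mu+C\alpha^2\sigma^2.\tag{11}
$$

The next proposition shows that, after a transient, successive mean gradients differ by $O(\omega)$ in this norm. We set $\mathbf s_{-1}=\mathbf s_*$.

**Proposition 2.** *Let Assumptions 1–5 hold and $\beta=1$. There are $\mathcal F_k$-measurable $v_k,\Delta_k\in\mathbb R^p$, $G_k\in\partial f(v_k)$ and $\varepsilon_k\ge\delta$, with $\|v_0\|\le R_0$, such that*

$$
v_{k+1}=v_k-\gamma_k(G_k+\Delta_k)-\alpha w_k^\top\mathbf e_k,\qquad\|\Delta_k\|+|\mathbf s_k-\mathbf s_{k-1}|\le C\varepsilon_k,\tag{12}
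$$

$$
[\![\varepsilon]\!]^2\le C(\mu L\rho^KR_0^2+\omega^2),\qquad\mathbb E\|x_{K+1}^i-v_{K+1}\|^2\le C\Big(\rho^KR_0^2+\frac{\alpha\bar\sigma\omega}\mu\Big).\tag{13}
$$

*Proof.* Recursion (4) is linear in its inputs. Write $(\mathbf x,\mathbf y)=(\mathbf x',\mathbf y')+(\mathbf x'',\mathbf y'')$, where the first part starts at $\mathbf x_0$ with inputs $\mathbf s_k$ and the second starts at $0$ with inputs $\mathbf e_k$. Apply Proposition 1 to the second part, with the zero array in place of $\mathbf s_*$, to obtain $z_k''$. Set

$$
v_k=\phi_k^\top\mathbf x_k'+z_k'',\qquad Y_k=|\mathbf y_k'|,\qquad D_k=\max_i\|x_k^i-v_k\| .
$$

Then $v_{k+1}=v_k-\alpha\phi_{k+1}^\top\mathbf y_k'-\alpha w_k^\top\mathbf e_k$. By (8) and Proposition 1,

$$
D_k\le C\lambda^kR_0+C\alpha(\Lambda(Y+N))_k.\tag{14}
$$

Define $\varepsilon_k=\lambda^kLR_0+\delta+\alpha L(\Lambda(Y+N))_k$. We have $|\mathbf s_0-\mathbf s_*|\le\varepsilon_0$, and for $k\ge1$,

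$$
|\mathbf s_k-\mathbf s_{k-1}|\le L(D_k+D_{k-1}+\|v_k-v_{k-1}\|)+\delta\le C\varepsilon_k .
$$

The tracking residual $\mathbf r_k=\mathbf y_k'-\pi_k\mathbf 1^\top\mathbf s_k$ equals

$$
(B_{k:0}-\pi_k\mathbf 1^\top)\mathbf s_*+\sum_{t=0}^k(B_{k:t}-\pi_k\mathbf 1^\top)(\mathbf s_t-\mathbf s_{t-1}).
$$

Thus $|\mathbf r_k|\le C\varepsilon_k$ after one more enlargement of $\lambda$.

Let $G_k$ be the least-norm element of $\partial f(v_k)$. It is an average of elements of the sets $\partial f_i(v_k)$, so $\|\frac1n\mathbf 1^\top\mathbf s_k-G_k\|\le LD_k+\delta\le C\varepsilon_k$. This proves (12), with

$$
\Delta_k=\tfrac1n\mathbf 1^\top\mathbf s_k-G_k+\frac{\phi_{k+1}^\top\mathbf r_k}{n\eta_k}.
$$

It also gives $Y_k\le n\|G_k\|+C\varepsilon_k$.

Write $\mathcal I=\mu L\rho^KR_0^2$. Apply (9) to the definition of $\varepsilon_k$ and absorb $C\alpha^2L^2[\![\varepsilon]\!]^2$ into the left side:

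$$
[\![\varepsilon]\!]^2\le C\big(\mathcal I+\omega^2+\alpha^2L^2[\![G]\!]^2\big).\tag{15}
$$

Next, (2), (12) and Young's inequality give

$$
\begin{aligned}
\mathbb Ef(v_{k+1})&\le\mathbb Ef(v_k)-\gamma_k\mathbb E\|G_k\|^2\\
&\quad+C\alpha\,\mathbb E\big[\varepsilon_k\|G_k\|+\alpha L(\|G_k\|^2+\varepsilon_k^2+\sigma^2)+\delta(\|G_k\|+\varepsilon_k+\sigma)\big]\\
&\le\mathbb Ef(v_k)-\tfrac{\gamma_k}2\mathbb E\|G_k\|^2+C\alpha(\mathbb E\varepsilon_k^2+\sigma\omega).
\end{aligned}
$$

Use (7) on half of the negative term and apply (10). Since $f\ge0$ and $f(v_0)\le LR_0^2+\delta^2/L$, we obtain

$$
[\![G]\!]^2\le C\big(\mathcal I+[\![\varepsilon]\!]^2+\bar\sigma\omega\big).
$$

For small $c$, this and (15) imply $[\![G]\!]^2\le C(\mathcal I+\bar\sigma\omega)$. Substituting back into (15) and using $\alpha L\bar\sigma\le\omega$ proves the first bound in (13).

It follows that $[\![Y]\!]^2\le C(\mathcal I+\bar\sigma\omega)$. By (14) and (9),

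$$
\mathbb ED_{K+1}^2\le C\big(\rho^KR_0^2+\alpha[\![Y]\!]^2/\mu+\alpha^2\sigma^2\big),
$$

which gives the second bound. ∎

### A. Composite Relation

Treating $\Delta_k$ as an arbitrary bias costs $\omega^2/\mu^2$. For convex local costs we can do better, because a subgradient with a nonnegative weight can be handled by convexity. We therefore move just enough weight between consecutive times to make all weights nonnegative, and treat only the moved part as a bias.

Let the $f_j$ be convex and $\beta=1$. Put $\theta=\vartheta/(\vartheta+\eta)$. Then

$$
\tilde w_k:=(1-\theta)w_k+\theta\eta_k\mathbf 1=\eta_k\mathbf 1+(1-\theta)(u_k-u_{k+1})\ge0.\tag{16}
$$

Let $\tilde f_j(x)=f_j(x)-f_j(0)-\langle s_*^j,x\rangle$ and $\tilde{\mathbf s}_k=\mathbf s_k-\mathbf s_*$. The functions $\tilde f_j$ are nonnegative, satisfy (2), and sum to $nf$. With $z_k$ from Proposition 1, define

$$
\zeta_k=z_k-\alpha\theta u_k^\top\tilde{\mathbf s}_{k-1},\qquad V_k=\|\zeta_k\|^2-2\alpha(1-\theta)\sum_j[u_k]_j\tilde f_j(\zeta_k),
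$$

$$
F_k=f(\zeta_k),\qquad d_k=\max_i\|x_k^i-\zeta_k\|,\qquad H_k=\sqrt{LF_k}+Ld_k+\delta .
$$

By (3) and Assumption 1, every subgradient of $\tilde f_j$ at $\zeta_k$ or at $x_k^j$ has norm at most $CH_k$. Proposition 1 and (2) therefore give

$$
d_k\le C\lambda^kR_0+C\alpha(\Lambda(H+N))_k,\tag{17}
$$

$$
\big|V_k-\|\zeta_k\|^2\big|\le C\alpha F_k\le\tfrac12\|\zeta_k\|^2+C\alpha^2\delta^2.\tag{18}
$$

Set $L'=L+\delta/(\alpha\bar\sigma)$, with $L'=L$ if $\delta=0$. Then $\alpha L'\le2$ and $\alpha L'\bar\sigma\le2\omega$.

**Proposition 3.** *Under Assumptions 1–5, with convex local costs and $\beta=1$,*

$$
\mathbb EV_{k+1}\le\Big(1-\frac{\gamma_k\mu}4\Big)\mathbb EV_k-\frac{\gamma_k}2\mathbb EF_k+\alpha^2\|w_k\|^2\sigma^2+C\alpha\,\mathbb E\Big[L'd_k^2+\alpha\bar\sigma\omega+\frac{\vartheta^2\varepsilon_k^2}\mu\Big].
$$

*Proof.* Since $w_k=\tilde w_k+\theta(u_k-u_{k+1})$,

$$
\zeta_{k+1}=\zeta_k-\alpha\tilde w_k^\top\tilde{\mathbf s}_k-\alpha\Delta_k'-\alpha w_k^\top\mathbf e_k,\qquad\Delta_k'=\theta u_k^\top(\mathbf s_k-\mathbf s_{k-1}).
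$$

By (12), $\|\Delta_k'\|\le C\vartheta\varepsilon_k$. Convexity gives $\langle\tilde s_k^j,x_k^j\rangle\ge\tilde f_j(x_k^j)$. Combining this with (2),

$$
\langle\tilde s_k^j,\zeta_k\rangle\ge\tilde f_j(\zeta_k)-\tfrac L2d_k^2-\delta d_k\ge\tilde f_j(\zeta_k)-L'd_k^2-\alpha\delta\bar\sigma .
$$

Multiply by $[\tilde w_k]_j\ge0$ and expand $\|\zeta_{k+1}\|^2$:

$$
\begin{aligned}
\mathbb E\|\zeta_{k+1}\|^2\le{}&\mathbb E\|\zeta_k\|^2-2\alpha\sum_j[\tilde w_k]_j\mathbb E\tilde f_j(\zeta_k)+2\alpha\mathbb E\big[\|\Delta_k'\|\|\zeta_k\|\big]+\alpha^2\|w_k\|^2\sigma^2\\
&+C\alpha L'\mathbb Ed_k^2+C\alpha^2\mathbb E\big[H_k^2+\|\Delta_k'\|^2+\bar\sigma\omega\big].
\end{aligned}
$$

Now apply (2) to $\tilde f_j$ at $\zeta_k$, with its least-norm subgradient. The noise drops out of the linear term in expectation, so

$$
\big|\mathbb E[\tilde f_j(\zeta_{k+1})-\tilde f_j(\zeta_k)]\big|\le C\alpha\,\mathbb E\big[H_k^2+\|\Delta_k'\|^2+\sigma\omega\big].
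$$

Insert (16) into the preceding inequality. Use the last bound to replace $[u_{k+1}]_j\tilde f_j(\zeta_k)$ by $[u_{k+1}]_j\tilde f_j(\zeta_{k+1})$. This gives

$$
\begin{aligned}
\mathbb EV_{k+1}\le{}&\mathbb EV_k-2\gamma_k\mathbb EF_k+2\alpha\mathbb E\big[\|\Delta_k'\|\|\zeta_k\|\big]+\alpha^2\|w_k\|^2\sigma^2\\
&+C\alpha L'\mathbb Ed_k^2+C\alpha^2\mathbb E\big[H_k^2+\|\Delta_k'\|^2+\bar\sigma\omega\big].
\end{aligned}
$$

For small $c$, (7) and (18) imply

$$
\tfrac{\gamma_k\mu}4V_k\le\gamma_kF_k,\qquad2\alpha\|\Delta_k'\|\|\zeta_k\|\le\tfrac{\gamma_k}4F_k+\tfrac{C\alpha}\mu\|\Delta_k'\|^2,
$$

$$
C\alpha^2H_k^2\le\tfrac{\gamma_k}4F_k+C\alpha Ld_k^2+C\alpha^2\delta^2 .
$$

These three estimates and $\alpha\le1/\mu$ finish the proof. ∎

### B. Convergence Theorems

**Theorem 1.** *Let Assumptions 1–5 hold. Put $\hat\vartheta=\vartheta$ if all $f_i$ are convex, and $\hat\vartheta=1$ otherwise. For $0<\alpha\le c/L$, the iterates of SAB–TV satisfy, for all $i$ and $k$,*

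$$
\mathbb E\|x_k^i-x^*\|^2\le C\kappa\rho^kR_0^2+\frac{16\,\Gamma\alpha\sigma^2}\mu+\frac{C\alpha\bar\sigma\omega}\mu+\frac{C\hat\vartheta^2\omega^2}{\mu^2}.\tag{19}
$$

*Proof.* The case $k=0$ is trivial, so let $k=K+1$.

*General local costs.* By (3), (7), (12) and Young's inequality,

$$
\begin{aligned}
\|v_t-\gamma_t(G_t+\Delta_t)\|^2&\le\|v_t\|^2-2\gamma_tf(v_t)+2\gamma_t\|\Delta_t\|\|v_t\|+2\gamma_t^2\big(4Lf(v_t)+2\delta^2+\|\Delta_t\|^2\big)\\
&\le\Big(1-\frac{\gamma_t\mu}4\Big)\|v_t\|^2+\frac{C\alpha\varepsilon_t^2}\mu .
\end{aligned}
$$

The noise adds at most $\alpha^2\|w_t\|^2\sigma^2$ to $\mathbb E\|v_{t+1}\|^2$. By (10) and (11),

$$
\mathbb E\|v_{K+1}\|^2\le\rho^KR_0^2+\frac{4\Gamma\alpha\sigma^2}\mu+C\alpha^2\sigma^2+\frac{C[\![\varepsilon]\!]^2}{\mu^2}.
$$

Together with (13), this proves (19) with $\hat\vartheta=1$.

*Convex local costs.* Put

$$
\Phi=[\![\sqrt F]\!]^2,\qquad\mathcal B=\rho^KR_0^2+\frac{\alpha(L\Phi+\bar\sigma\omega)}\mu .
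$$

Apply (9) to (17) and absorb $C\alpha^2L^2[\![d]\!]^2$ into the left side:

$$
[\![d]\!]^2\le C(\alpha\mu\rho^KR_0^2+\alpha^2L\Phi+\alpha^2\bar\sigma^2).
$$

The two bounds on $L'$ then give $L'[\![d]\!]^2/\mu\le C\mathcal B$. Using (17) and (9) again,

$$
\mathbb Ed_{K+1}^2\le C\big(\rho^KR_0^2+\alpha[\![H]\!]^2/\mu+\alpha^2\sigma^2\big)\le C\mathcal B .
$$

By (17) and (18), $|V_0|\le C(R_0^2+\alpha^2\delta^2)$. Summing Proposition 3 with (10) and (11) yields

$$
\mathbb EV_{K+1}\le-\frac{n\eta}{2\mu}\Phi+\frac{4\Gamma\alpha\sigma^2}\mu+C\mathcal B+\frac{C\vartheta^2[\![\varepsilon]\!]^2}{\mu^2}.
$$

Also, by (18),

$$
\mathbb E\|x_{K+1}^i\|^2\le2\mathbb E\|\zeta_{K+1}\|^2+2\mathbb Ed_{K+1}^2\le4\mathbb EV_{K+1}+C\mathcal B .
$$

The total coefficient of $\Phi$ is $(C\alpha L-2n\eta)/\mu$, which is negative for small $c$. Dropping that term and applying (13) proves (19). ∎

**Remark 1.** In the setting of [1] we have $\delta=0$, and the limiting error in (19) is

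$$
\frac{16\,\Gamma\alpha\sigma^2}\mu+C(\kappa+\hat\vartheta^2\kappa^2)\alpha^2\sigma^2 .
$$

For $\alpha=O(\mu/L^2)$ this is $O(\alpha\sigma^2/\mu)$, compared with order $\sigma^2/\mu^2$ in [1]. Averaging (19) with the weights $\phi_k$ bounds the sum of the optimality gap and the consensus error considered there.

**Theorem 2.** *Let Assumptions 1–5 hold with convex local costs. There is $\beta_0>0$, depending only on $n,a,b,Q$, such that for $0<\beta\le\beta_0$ and $0<\alpha\le c/L$, filtered SAB–TV satisfies*

$$
\mathbb E\|x_k^i-x^*\|^2\le C\rho^kR_0^2+\frac{64\,\alpha\sigma^2}\mu+\frac{C\alpha\bar\sigma\omega}\mu .
$$

*In particular, its limiting error is $O(\alpha(\sigma+\delta)^2/\mu)$ on every network.*

*Proof.* Choose $U\ge1$, depending only on $n,a,b,Q$, with $\|u_k\|_\infty\le U$ for all $k$. Let $\beta_0=a^{nQ}/(2U)$. Averaging (6) gives

$$
w_k^\beta=\eta_k^\beta\mathbf 1+u_k^\beta-u_{k+1}^\beta,\qquad u_k^\beta-u_{k+1}^\beta=\beta(u_k-u_{k+1}^\beta).
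$$

Hence $|[w_k^\beta]_j-\eta_k^\beta|\le2\beta U\le\eta\le\eta_k^\beta$, that is, $0\le[w_k^\beta]_j\le2\eta_k^\beta$.

Repeat Section III-A and the convex case of Theorem 1 with $(w_k^\beta,u_k^\beta,\eta_k^\beta)$ in place of $(w_k,u_k,\eta_k)$, including in $\gamma_k$ and $\Gamma$. Now $\Gamma\le4$ and $\vartheta=\theta=0$. The restriction $\beta=1$ entered those arguments only through Proposition 2, which was used to bound $\Delta_k'$. Here $\Delta_k'=0$, so the terms containing $\varepsilon_k$ are absent, and the stated bound follows. ∎

### C. Matching Lower Bounds

From now on $\beta=1$. Fix the matrices and the numbers $\alpha,\mu,L,\delta,\sigma$. Let $\mathcal E_{\rm all}$ be the supremum of

$$
\limsup_{k\to\infty}\max_i\mathbb E\|x_k^i-x^*\|^2
$$

over all dimensions, initial points, costs and oracles satisfying Assumptions 1, 2 and 4. Let $\mathcal E_{\rm cvx}$ be the same supremum restricted to convex local costs. We first record a deterministic stability estimate.

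**Proposition 4.** *Run (4) with $p=1$, $\mathbf x_0=0$ and $\mathbf g_k=\ell\mathbf x_k+\boldsymbol\tau_k$, where $0<\alpha\ell\le c$ and $|\boldsymbol\tau_k|\le\tau$ for all $k$.*

*(i) We have $|\mathbf x_k|\le C\tau/\ell$ for all $k$.*

*(ii) If also $|\sum_{t<k}w_t^\top\boldsymbol\tau_t|\le\tau$ for all $k$, then $|\mathbf x_k|\le C\alpha\tau$ for all $k$.*

*Proof.* (i) Let $X=\max_{k\le K}|\mathbf x_k|$. Proposition 1 with $\mathbf s_*=0$ gives $z_0=0$ and, for $k\le K$,

$$
|x_k^i-z_k|\le C\alpha(\ell X+\tau),\qquad|z_{k+1}-(1-\alpha\ell\,\mathbf 1^\top w_k)z_k|\le C\alpha(\alpha\ell^2X+\tau).
$$

The factors $1-\alpha\ell\,\mathbf 1^\top w_k$ are positive. By (6), a product of $r$ consecutive factors is at most $Ce^{-\alpha\ell n\eta r}$. Thus $X\le C(\alpha\ell X+\tau/\ell)$, which proves (i).

(ii) Let $\mathbf x^\circ$ be the response of (4) to the inputs $\boldsymbol\tau_k$ alone. Proposition 1 gives $|\mathbf x_k^\circ|\le C\alpha\tau$. The difference $\mathbf x-\mathbf x^\circ$ is the response to the inputs $\ell(\mathbf x_k-\mathbf x_k^\circ)+\ell\mathbf x_k^\circ$. Part (i) bounds it by $C\alpha\tau$. ∎

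**Theorem 3.** *Let Assumptions 3 and 5 hold, with $\sigma>0$, $\mu\le L$ and $0<\alpha\le c/L$.*

*(a) We have*

$$
\mathcal E_{\rm cvx}\ge c\Big(\frac{\alpha\sigma^2}\mu+\underline\vartheta^2\,\frac{(\min\{\delta,\sigma\}+\alpha L\sigma)^2}{\mu^2}\Big).
$$

*This holds even if each $f_i$ must be differentiable and $\mu$-strongly convex, and each oracle must have the form $g_i(x,\xi)$ with i.i.d. samples $\xi$, as in [1].*

*(b) If $n\ge2$, then $\mathcal E_{\rm all}\ge c\,(\alpha\sigma^2/\mu+\omega^2/\mu^2)$.*

*Proof.* It suffices to obtain each term from a separate instance. We use the identity

$$
x_{k+1}^i=\hat x_{k+1}^i-\alpha e_k^i,\tag{20}
$$

where $\hat x_{k+1}^i$ is the $\mathcal F_k$-measurable point that agent $i$ would reach if $e_k^i$ were zero.

*Step 1: the variance term.* Take $p=1$, $f_i(x)=\mu x^2/2$, $\mathbf x_0=0$ and independent symmetric errors $\pm\sigma$. Let $X^2=\limsup_k\max_i\mathbb E(x_k^i)^2$. This is finite by Theorem 1, and $X\ge\alpha\sigma$ by (20). Proposition 1 then gives $\limsup_k\mathbb Ez_k^2\le CX^2$ and

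$$
\mathbb Ez_{k+1}^2\ge\mathbb Ez_k^2-2\alpha\mu\,\mathbb E[z_kw_k^\top\mathbf x_k]+\alpha^2\sigma^2\|w_k\|^2 .
$$

By (6) and Cauchy–Schwarz, the time averages of $\|w_k\|^2$ have lower limit at least $n\eta^2$. Averaging over $k$ gives $n\eta^2\alpha^2\sigma^2\le C\alpha\mu X^2$, so $X^2\ge c\alpha\sigma^2/\mu$.

This bound also accounts for any term of size $O(\alpha^2\sigma^2)$. In particular, we may assume $L\ge2\mu$ when proving the terms that contain $\alpha L\sigma$.

*Step 2: a convex cost with a switch.* Assume $\underline\vartheta>0$, and let agent $j$ attain the maximum in its definition. We construct a cost for agent $j$ whose slope in the first coordinate is switched on and off by the second coordinate. Switching it on only at times of negative weight will push the agents away from the minimizer.

Take parameters $h,\nu>0$ with

$$
h\le\alpha\sigma/2,\qquad\alpha\nu\le c_0h .
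$$

Put $R=\nu\underline\vartheta/(\mu nT)$, and let $M$ be the least even integer with $M\ge C_0h/(\alpha\nu)$. The network constants $c_0\le1\le C_0$ are fixed in Step 4. Note that $M\nu\le3C_0h/\alpha$.

Let $\psi_1,\psi_2$ be convex functions on $\mathbb R$ with

$$
\psi_1'(t)=\max\{-M,\min\{t,M\}\},\qquad\psi_2'(t)=\max\{0,\min\{t+\tfrac12,1\}\}.
$$

Let $\chi(t)=-\cos(\pi t)$ for $|t|\le M$, and $\chi(t)=-1$ otherwise. On $\mathbb R^3$ define

$$
f_i(x)=\frac\mu2\|x\|^2+10\nu h\,\psi_1\Big(\frac{[x]_2}h\Big)+1_{\{i=j\}}\,\nu h\,\psi_2\Big(\frac{[x]_1-R}h+\chi\Big(\frac{[x]_2}h\Big)\Big).
$$

The function $\psi_2$ is a supremum of affine functions with slopes $r\in[0,1]$. For each such $r$, the function $10\psi_1+r\chi$ is convex, because $\pi^2<10$. Hence every $f_i$ is $\mu$-strongly convex.

The gradient of $f_i-\frac\mu2\|\cdot\|^2$ has norm at most $13M\nu$. Its Lipschitz constant is at most $(11+2\pi^2)\nu/h\le31\nu/h$. Assumption 1 therefore holds if

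$$
\mu+31\nu/h\le L\qquad\text{or}\qquad26M\nu\le\delta.\tag{21}
$$

Since $\psi_2'\ge0$, the minimizer satisfies $[x^*]_1\le0$.

Suppose that $|[x]_1-R|\le h/2$ and $|[x]_2|\le Mh$. For $i=j$, suppose also that $[x]_2\in h(2\mathbb Z+\iota)$ with $\iota\in\{0,1\}$, so that $\chi=2\iota-1$ and $\chi'=0$ at $[x]_2/h$. Then

$$
\nabla f_i(x)=\big(\mu[x]_1+1_{\{i=j\}}\nu\iota,\ \ \ell[x]_2,\ \ \mu[x]_3\big),\qquad\ell=\mu+10\nu/h.\tag{22}
$$

*Step 3: the switching times.* Start from $S_0=0$. Set $\iota_k=1$ if $S_k>0$ and $[w_k]_j\le-\underline\vartheta$, and set $\iota_k=0$ otherwise. Update

$$
S_{k+1}=S_k+\mu Rn\eta_k+\nu\iota_k[w_k]_j .
$$

The sequence decreases only from positive values, so $S_k\ge-C\nu$. Each step increases it by at most $\nu\underline\vartheta/T$. If $S_k,\dots,S_{k+T-1}$ are all positive, then $\iota_t=1$ at one of these times, and so $S_{k+T}\le S_k$. Otherwise $S_{k+T}\le\nu\underline\vartheta$. By induction, $|S_k|\le C\nu$ for all $k$.

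Let $\tau_k^i=\mu R+1_{\{i=j\}}\nu\iota_k$. By (6),

$$
|\boldsymbol\tau_k|\le C\nu,\qquad\Big|\sum_{t<k}w_t^\top\boldsymbol\tau_t\Big|=\big|S_k+\mu R\,\mathbf 1^\top(u_0-u_k)\big|\le C\nu.\tag{23}
$$

*Step 4: the iterates are trapped.* Start all agents at $(R,0,0)$. Only agent $j$ has noise, and its noise has first coordinate zero. Choose the second coordinate so that (20) rounds $[\hat x_{k+1}^j]_2$, randomly and without bias, to one of the two adjacent points of $h(2\mathbb Z+\iota_{k+1})$. This error is at most $2h/\alpha$ in magnitude, and its variance is at most $h^2/\alpha^2\le\sigma^2/4$.

We claim that on every sample path, all iterates at time $k$ satisfy the conditions for (22) with $\iota=\iota_k$. This holds at time $0$. Suppose it holds through time $k$.

- Through time $k+1$, the first coordinates minus $R$ follow the system in Proposition 4 with curvature $\mu$ and inputs $\boldsymbol\tau_t$. By (23) and part (ii), they are at most $C\alpha\nu\le h/2$ in magnitude, if $c_0$ is small.
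- The second coordinates follow that system with curvature $\ell$ and inputs bounded by $2h/\alpha$. Here $\alpha\ell\le\alpha\mu+10c_0$ is small. By part (i), they are at most $Ch/(\alpha\ell)\le Ch^2/(\alpha\nu)\le Mh$ in magnitude, if $C_0$ is large.

The rounding supplies the required parity, so the claim follows. Consequently,

$$
\|x_k^i-x^*\|\ge R-h/2\ge R-\alpha\sigma/4\qquad\text{for all }i,k .
$$

If $R\ge\alpha\sigma$, the squared error is at least $R^2/4$. If $R<\alpha\sigma$, Step 1 gives an error of at least $cR^2$. In either case $\mathcal E_{\rm cvx}\ge c\,\underline\vartheta^2\nu^2/\mu^2$.

Two choices of parameters give the two remaining terms of (a).

- For $L\ge2\mu$, take $h=\alpha\sigma/2$ and $\nu=\alpha L\sigma/124$. The first condition in (21) holds, and $\alpha\nu/h=\alpha L/62\le c_0$.
- For $\delta>0$, take $h=c_1\alpha\min\{\delta,\sigma\}$ and $\nu=c_0h/\alpha$, with $c_1=1/(78C_0)$. The second condition in (21) holds.

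*Step 5: removing the oracle's memory.* The noise above depends on the history. We use the third coordinate, which does not affect the other two, to store that history in $x_k^j$.

Let $[e_k^j]_3$ be an independent fair sign times an amplitude in $(0,\sigma/2]$ that depends on the history. The total variance stays below $\sigma^2$. Each history has at most four continuations, and they lead to distinct points $x_{k+1}^j$.

Process the histories in order of increasing length. For each, choose the amplitude so that the third coordinates of its continuations differ from those of all points of agent $j$ generated earlier. This excludes only finitely many amplitudes. The point $x_k^j$ now determines both $k$ and the history.

On this countable set of points, let $g_j(x,\xi)$ be $\nabla f_j(x)$ plus the prescribed error, generated from a uniform $\xi\in[0,1]$. Elsewhere let $g_j(x,\xi)=\nabla f_j(x)$. With i.i.d. samples, this oracle produces the same process, and (a) is proved.

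*Step 6: nonconvex local costs.* Let $p=1$, $h=\alpha\sigma$ and $\nu=\max\{\delta/2,(L-\mu)h/\pi\}$. Take

$$
f_1'(x)=\mu x+\nu\cos(\pi x/h),\qquad f_2'(x)=\mu x-\nu\cos(\pi x/h),\qquad f_i'(x)=\mu x\quad(i>2).
$$

Assumptions 1 and 2 hold, and $x^*=0$. Start agent 1 in $2h\mathbb Z$ and agent 2 in $h(2\mathbb Z+1)$, and keep them there by independent unbiased rounding in (20). These history-dependent errors satisfy Assumption 4.

Both agents then have $s_k^i=\mu x_k^i+\nu$ at all times. Thus $\mathbb E\mathbf x_k$ is the noiseless run for the costs $\mu x^2/2+1_{\{i\le2\}}\nu x$. By Theorem 1, its entries converge to $-2\nu/(n\mu)$. Jensen's inequality and Step 1 give (b). ∎

Combining Theorems 1 and 3 gives the exact orders. Here $\asymp$ means equality up to factors depending only on $n,a,b,Q,T$.

**Corollary 1.** *Let $n\ge2$, $\sigma>0$ and $0<\alpha\le c/L$. On every network satisfying Assumptions 3 and 5,*

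$$
\mathcal E_{\rm all}\asymp\frac{\alpha\sigma^2}\mu+\frac{(\delta+\alpha L\sigma)^2}{\mu^2}.
$$

*If the network is $T$-periodic and $\delta\le\sigma$, then*

$$
\mathcal E_{\rm cvx}\asymp\frac{\alpha\sigma^2}\mu+\vartheta^2\,\frac{(\delta+\alpha L\sigma)^2}{\mu^2}.
$$

**Remark 2.** Take smooth convex costs, a fixed periodic network and $\alpha=c/L$. The worst-case error has order $\sigma^2/(\mu L)$ if no effective weight is negative, and order $\sigma^2/\mu^2$ otherwise. By Theorem 2, the filter recovers this factor $\kappa$ and keeps the rate $1-\Omega(1/\kappa)$.

## IV. Examples

Both examples are computed by hand and involve no simulation.

**Negative weights under the equal-neighbor rule.** Let $\mathbb G_k$ be a bidirectional star, centered at agent 1 for even $k$ and at agent 2 for odd $k$. Every agent weights itself and its neighbors equally, so $B_k=A_k^\top$.

Let $(5n-6)\pi_k$ have entry $n$ at the current center, $2n-2$ at the next center, and $2$ elsewhere. Direct substitution shows that $\pi_{k+1}=B_k\pi_k$ and $\phi_{k+1}=\pi_k$. Hence $\eta_k=\eta=(5n^2-4n-4)/(5n-6)^2$.

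By symmetry, $u_1$ is $u_0$ with its first two entries exchanged. The second entry of the first identity in (6) then gives $[u_0]_2-[u_0]_1=2([\pi_0]_2-\eta)$. Therefore

$$
[w_0]_1=3\eta-2[\pi_0]_2=-\frac{5n^2-32n+36}{(5n-6)^2}.
$$

This is negative for every $n\ge5$ and tends to $-1/5$ as $n$ grows.

**Failure without noise.** The instances in Theorem 3 depend on $\alpha$ and use designed noise. The next instance is fixed and noiseless. Let $n=2$, with $\phi_k=(0.9,0.1)^\top$ for even $k$ and $\phi_k=(0.1,0.9)^\top$ for odd $k$. Take

$$
A_k=\mathbf 1\phi_k^\top,\qquad B_k=\phi_{k+1}\mathbf 1^\top,\qquad f_1(x)=f_2(x)=\tfrac12x^2+(x-1)_+ .
$$

Here $x^*=0$ and $w_k=0.18\cdot\mathbf 1+\phi_{k+1}-\phi_k$, so $\vartheta=0.62$.

**Proposition 5.** *Start both agents at any $x_0>1$ and use exact subgradients. For every sufficiently small $\alpha$, SAB–TV satisfies $\max_ix_k^i>1$ for all $k$.*

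*Proof.* Use the superscript $+$ for the agent with weight $0.9$ in $\phi_k$, and $-$ for the other. The two roles alternate. Constants in $O(\cdot)$ may depend on $x_0$.

By Theorem 1, the iterates are bounded uniformly in $k$ and in small $\alpha$. For $t\ge1$,

$$
\mathbf y_t=\phi_t\mathbf 1^\top\mathbf g_{t-1}+\mathbf g_t-\mathbf g_{t-1},
$$

so the trackers are bounded too. Hence the agents differ by $O(\alpha)$ and move by $O(\alpha)$ per step.

Suppose $k+1$ is the first time with $x_{k+1}^+\le1$. For small $\alpha$ we have $k\ge2$, and all iterates at times $k-2,k-1,k$ equal $1+O(\alpha)$. At these times,

$$
g_t^+=2+O(\alpha),\qquad g_t^-=1+\iota_t+O(\alpha),
$$

where $\iota_t\in[0,1]$, and $\iota_t=0$ if $x_t^-<1$. For $t\in\{k-1,k\}$ this gives

$$
y_t^+=3.7-0.1\iota_{t-1}+O(\alpha),\qquad y_t^-=-0.7+\iota_t+0.1\iota_{t-1}+O(\alpha).
$$

Thus $x_k^+-x_k^-=\alpha(y_{k-1}^+-y_{k-1}^-)$ lies in $[3.2\alpha,4.4\alpha]$ up to $O(\alpha^2)$, and

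$$
x_{k+1}^+=x_k^+-0.1(x_k^+-x_k^-)-\alpha y_k^-\ge x_k^++(0.16-\iota_k)\alpha-O(\alpha^2).
$$

If $x_k^-<1$, then $\iota_k=0$ and $x_{k+1}^+>x_k^+>1$. If $x_k^-\ge1$, then $x_{k+1}^+\ge1+(3.2-0.84)\alpha-O(\alpha^2)>1$. Both cases contradict the choice of $k$. ∎

On the same instance, filtered SAB–TV has limiting squared error $O(\alpha)$ by Theorem 2.

## V. Conclusions

We bounded the error of SAB–TV for smooth and nonsmooth costs and for step-sizes up to order $1/L$. For convex local costs, negative effective weights create an additional error term, which a fixed local moving average removes. The bounds for convex costs match on all periodic networks when $\delta\le\sigma$. The exact order for convex costs remains open when negative weights occur only sporadically, or when $\delta>\sigma$. The best dependence of the constants on the network is also open.
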